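# Markov Kernels, Plane Waves and Riccati Equations: A Short Proof of the Kernel Formula for Linear Quadratic Non-Gaussian Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teter, Wang, Shivakumar and Halder gave a formula for the Markov kernel of the controllable linear time-varying diffusion
$$\mathrm dx_t=A_tx_t\,\mathrm dt+\sqrt2\,B_t\,\mathrm dw_t$$
killed at rate $\frac12x^\top Q_tx$, where $Q_t\succeq0$. We prove this formula by testing the forward equation against one explicit function, a plane wave evolved backward in time. The coefficients of this wave are exactly the matrices in the formula, and its initial value is the Fourier transform of the kernel. A single identity therefore yields the Gaussian form, the pre-factor, and uniqueness.

The theorem as originally printed needs two repairs: the departure and arrival points are interchanged, and a divergent integral must be read as an antiderivative. We show that both repairs are necessary, and prove the repaired theorem with no added hypothesis.

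**Index Terms.** Markov kernel, Green's function, Riccati equation, Fourier transform, Schrödinger bridge.

## I. Introduction

A Markov kernel $\kappa(t_0,x,t,y)$ records how a unit mass released at $x\in\mathbb R^n$ at time $t_0$ is spread over the points $y\in\mathbb R^n$ at a later time $t$. For $\mathrm dx_t=\sqrt2\,\mathrm dw_t$, with $w_t$ a standard Wiener process, it is the heat kernel. Our interest is in the linear time-varying (LTV) diffusion
$$\mathrm dx_t=A_tx_t\,\mathrm dt+\sqrt2\,B_t\,\mathrm dw_t,\qquad x_{t_0}=x,\tag{1}$$
whose mass is removed at rate $q_t(x_t):=\frac12x_t^\top Q_tx_t$. The mass surviving at time $t$ is the measure $\mu_t$ given by
$$\int f\,\mathrm d\mu_t:=\mathbb E\Big[f(x_t)\exp\Big(-\int_{t_0}^tq_\tau(x_\tau)\,\mathrm d\tau\Big)\Big],\tag{2}$$
and $\kappa(t_0,x,t,\cdot)$ is its density. The corresponding reaction-advection-diffusion initial value problem is
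$$\partial_t\kappa=-\langle\nabla_y,\kappa A_ty\rangle+\langle B_tB_t^\top,\nabla_y^2\kappa\rangle-q_t(y)\kappa,\qquad \kappa|_{t=t_0}=\delta(y-x).\tag{3}$$

This kernel drives the Sinkhorn recursion for the linear quadratic (LQ) Schrödinger bridge with non-Gaussian endpoints. The main theorem of Teter, Wang, Shivakumar and Halder [1, Thm. 1] expresses it through a Riccati solution, a closed-loop transition matrix, and a closed-loop Gramian.

Their derivation solves a deterministic optimal control problem and postulates that its value is the exponent of $\kappa$. It then substitutes this guess in the partial differential equation (PDE) and matches the constant terms. The remaining constant comes from a singular limit, evaluated with Gaussian integrals, a Schur complement and the Woodbury identity. We show that the three matrices lead to the kernel directly.

#### Contributions

- We give a short proof of [1, Thm. 1]. Its one substantial computation is a sum of four terms, each of which vanishes by definition. The same computation gives uniqueness for (3) and a pre-factor that involves no limit.
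- We correct the printed statement, and give a scalar example showing that it cannot be proved without correction.

#### Related works

Table I lists the routes to this kernel and its special cases that are known to us.

| Ref. | Coefficients | Method |
|---|---|---|
| [2], [3] | $(A,B)=(0,I)$, constant $Q$ | Hermite polynomials, Weyl calculus |
| [4] | constant | forward Riccati flow of the conditioned law |
| [5] | piecewise constant, isotropic noise | Gaussian ansatz for the Green's functions |
| [6] | time-varying | complex symplectic Fourier integral operators |
| [7] | time-varying | change of measure on path space |
| [1] | time-varying | optimal control, ansatz, singular limit |
| This work | time-varying | one bounded test function |

*Table I: Routes to the kernel of a linear diffusion with quadratic killing.*

The Gaussian form of the kernel is known, and our contribution is the proof. The shortest earlier route we know is the Girsanov argument behind the Cameron–Martin formula [8, Ch. 7], carried out for LTV systems by Kurisaki [7, Lemma 3.5]. Taking the time-$t$ marginal in that lemma gives (15) below for the measure (2). That route needs a Riccati computation comparable to ours, a change-of-measure theorem for degenerate diffusions, and the law of an auxiliary closed-loop diffusion. Uniqueness for (3) then requires a separate argument. Here dominated convergence replaces everything after the Riccati computation.

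The ingredients of our proof are classical. Exponential-quadratic solutions of a backward equation are used to compute transforms in term structure models [9]–[11]. Deducing uniqueness from solutions of the adjoint equation is Holmgren's method. We use no result of [1]–[11]. Beyond calculus and elementary ODE theory, we need only Itô's formula, the uniqueness theorem for Fourier transforms of finite measures, and differentiability of ODE solutions in their initial data.

#### Organization

Sec. II puts (2) and (3) in a common weak form. Sec. III introduces the test function. Sec. IV states the main result, Theorem 1, and compares it with the statement in [1]. Sec. V concludes. The proofs are in the Appendix.

## II. Markov Kernels and Test Functions

We work on a finite interval $[t_0,t_1]$ and write $\Phi_{t\tau}$ for the state transition matrix of $A_\tau$. The assumptions are as follows.

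**A1.** The matrices $A_\tau\in\mathbb R^{n\times n}$ and $B_\tau\in\mathbb R^{n\times m}$ are continuous in $\tau$, and the pair is controllable:
$$\Gamma_{tt_0}:=\int_{t_0}^t\Phi_{t\tau}B_\tau B_\tau^\top\Phi_{t\tau}^\top\,\mathrm d\tau\succ0\qquad\text{for }t\in(t_0,t_1].$$

**A2.** The matrix $Q_\tau\succeq0$ is continuous in $\tau$.

This is the notion of controllability in [1, Sec. I]. That work also assumes $Q_s\succ0$ for some $s$, which we need only for strict definiteness of the exponent.

By a *solution* of (3) we mean a function of class $C^{1,2}$ in $(t,y)\in(t_0,t_1]\times\mathbb R^n$ that satisfies the PDE, has $\sup_t\int|\kappa|\,\mathrm dy<\infty$, and obeys $\int f\kappa\,\mathrm dy\to f(x)$ as $t\downarrow t_0$ for every $f\in C_c^2(\mathbb R^n)$. Some growth restriction is needed for uniqueness even for the heat equation.

Put $R_\tau:=2B_\tau B_\tau^\top$ and
$$\mathcal G_\tau f(z):=\langle A_\tau z,\nabla f\rangle+\tfrac12\langle R_\tau,\nabla^2f\rangle-q_\tau(z)f,$$
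where all pairings are bilinear. The weak form of (3) is
$$\int f(t,\cdot)\,\mathrm d\mu_t=f(t_0,x)+\int_{t_0}^t\!\int(\partial_\tau+\mathcal G_\tau)f\,\mathrm d\mu_\tau\,\mathrm d\tau\tag{4}$$
for all $t\in(t_0,t_1]$ and all compactly supported $f\in C^{1,2}([t_0,t]\times\mathbb R^n;\mathbb C)$. We record two standard facts.

**The measures (2) satisfy (4).** Apply Itô's formula to $f(\tau,x_\tau)\exp(-\int_{t_0}^\tau q_s(x_s)\,\mathrm ds)$ and take expectations. The stochastic integral has a bounded integrand, hence mean zero.

**For $C^{1,2}$ densities with bounded $L^1$ norms, (3) and (4) are equivalent.** Given (3), multiply by $f$, integrate by parts over $[s,t]\times\mathbb R^n$, and let $s\downarrow t_0$. Given (4), take $f$ independent of time. Differentiating in $t$ and integrating by parts gives the PDE, while letting $t\downarrow t_0$ gives the initial condition.

## III. Test Functions from the Riccati Equation

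Formula (4) suggests looking for $f$ with $(\partial_\tau+\mathcal G_\tau)f=0$ and $f(t,z)=e^{i\xi^\top z}$, since $f(t_0,x)$ should then be the Fourier transform of $\mu_t$. For the heat kernel, this function is $\exp(i\xi^\top z-(t-\tau)|\xi|^2)$.

In general, fix $t$ and let a dot denote $\partial_\tau$. Define $\Pi_{t\tau},\hat\Phi_{t\tau},\hat\Gamma_{t\tau}$ and the scalar $\gamma_{t\tau}$, for $\tau\le t$, by
$$\begin{aligned}
\dot\Pi&=-A^\top\Pi-\Pi A+\Pi R\Pi-Q,&\qquad\Pi_{tt}&=0,\\
\dot{\hat\Phi}&=-\hat\Phi\,(A-R\Pi),&\hat\Phi_{tt}&=I,\\
\dot{\hat\Gamma}&=-\hat\Phi R\hat\Phi^\top,&\hat\Gamma_{tt}&=0,\\
\dot\gamma&=-\tfrac12\operatorname{trace}(R\Pi),&\gamma_{tt}&=0.
\end{aligned}\tag{5}$$
The first three lines are the definitions in [1, Sec. IV-A], written as ODEs. The matrix $\Pi_{t\tau}$ is the Riccati solution denoted there by $\Pi(\tau,0,t)$. The matrices $\hat\Phi_{t\tau}$ and $\hat\Gamma_{t\tau}$ are the transition matrix and the controllability Gramian of the closed-loop pair $(A-R\Pi,\sqrt2B)$.

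The following facts are standard. To keep the paper self-contained, we prove them in Appendix A.

**Lemma 1.** *Assume A1–A2 and let $t\in(t_0,t_1]$.*

1. *System (5) has a unique solution on $[t_0,t]$, and $\Pi\succeq0$, $\hat\Gamma\succeq0$, $\gamma\ge0$. If $Q_s\succ0$ for some $s\in[t_0,t]$, then $\Pi_{tt_0}\succ0$.*
2. *$\hat\Gamma_{tt_0}\succ0$.*
3. *The map $t\mapsto(\Pi_{tt_0},\hat\Phi_{tt_0},\hat\Gamma_{tt_0},\gamma_{tt_0})$ is $C^1$ and tends to $(0,I,0,0)$ as $t\downarrow t_0$.*

For $\xi\in\mathbb R^n$, our test function is
$$\psi:=e^{S},\qquad S(\tau,z):=-\tfrac12z^\top\Pi_{t\tau}z+i\,\xi^\top\hat\Phi_{t\tau}z-\tfrac12\xi^\top\hat\Gamma_{t\tau}\xi-\gamma_{t\tau}.\tag{6}$$
It satisfies $|\psi|\le1$ and $\psi(t,z)=e^{i\xi^\top z}$. Unlike the kernel, it contains no matrix inverse and is regular on the whole closed time interval. This is what keeps the proof short.

## IV. The Kernel for LQ Non-Gaussian Steering

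### A. Getting $\kappa$

As in [1, (30)], let
$$M_{tt_0}=\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix}:=\begin{bmatrix}\hat\Phi^\top\hat\Gamma^{-1}\hat\Phi+\Pi&-\hat\Phi^\top\hat\Gamma^{-1}\\-\hat\Gamma^{-1}\hat\Phi&\hat\Gamma^{-1}\end{bmatrix},\tag{7}$$
where every matrix on the right carries the subscript $tt_0$. Equivalently,
$$\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}M_{tt_0}\begin{pmatrix}x\\y\end{pmatrix}=x^\top\Pi x+(y-\hat\Phi x)^\top\hat\Gamma^{-1}(y-\hat\Phi x).\tag{8}$$

Our main result is the following (proof in Appendix B).

**Theorem 1** (Kernel formula; [1, Thm. 1], repaired). *Assume A1–A2. Let $\Theta$ be any antiderivative on $(t_0,t_1]$ of*
$$\theta(t):=\operatorname{trace}\big(A_t+B_tB_t^\top M_{22}(t,t_0)\big).\tag{9}$$
*Then the limit*
$$a:=(2\pi)^{-n/2}\lim_{t\downarrow t_0}\big(\det M_{11}(t,t_0)\big)^{1/2}e^{\Theta(t)}\tag{10}$$
*exists in $(0,\infty)$, and is unchanged if $M_{22}$ replaces $M_{11}$. For $t\in(t_0,t_1]$, the measure (2) has the density*
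$$\kappa(t_0,x,t,y)=a\,e^{-\Theta(t)}\exp\left(-\frac12\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}M_{tt_0}\begin{pmatrix}x\\y\end{pmatrix}\right),\tag{11}$$
*and $\kappa$ is the unique solution of (3). The pre-factor $a\,e^{-\Theta(t)}$ equals*
$$c(t):=(2\pi)^{-n/2}\big(\det\hat\Gamma_{tt_0}\big)^{-1/2}e^{-\gamma_{tt_0}}.\tag{12}$$
*If $Q_s\succ0$ for some $s\in[t_0,t]$, then $M_{tt_0}\succ0$.*

For constant diagonal coefficients, everything is explicit (proof in Appendix C).

**Corollary 2** (Diagonal case). *Let $A=\operatorname{diag}(\alpha_j)$, $B=I$ and $Q=\operatorname{diag}(Q_j)\succ0$ be constant. With $\omega_j:=(\alpha_j^2+2Q_j)^{1/2}$ and $T:=t-t_0$,*
$$\kappa=\prod_{j=1}^n\sqrt{\frac{\omega_je^{-\alpha_jT}}{4\pi\sinh\omega_jT}}\;\exp\left(\frac{\alpha_j(y_j^2-x_j^2)}4-\frac{\omega_j\big[(x_j^2+y_j^2)\cosh\omega_jT-2x_jy_j\big]}{4\sinh\omega_jT}\right).\tag{13}$$

For $A=0$ this is the kernel of [2], [3], as recorded in [1, (19)–(20)].

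### B. Comparing with the printed statement

Since $\det\exp=\exp\operatorname{trace}$, formulas (9)–(11) are [1, (34)–(36)] up to two repairs. The scalar case of Corollary 2 meets all hypotheses of [1] and shows that both are needed. In that case
$$M_{11}=\tfrac12(\omega\coth\omega T+\alpha),\qquad M_{22}=\tfrac12(\omega\coth\omega T-\alpha).$$

**Remark 1** (The integral of $\theta$). In [1], $\Theta(t)$ is written as $\int_{t_0}^t\theta$. This diverges already for $\alpha=0$, where $\theta=\frac12\omega\coth\omega T$. It must be read as an antiderivative, which is how it is evaluated in [1, App. D]. The constant of integration cancels in $a\,e^{-\Theta}$.

**Remark 2** (Departure and arrival points). In (7), the first block belongs to the departure point $x$, whereas the forward PDE acts on the arrival point $y$. In [1] the PDE is written in $x$, and accordingly $\theta$ contains $M_{11}$.

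Taken literally, that version is false. For $c(t)e^{-m(t)z^2/2}$ with $c>0$ to solve the scalar forward PDE in $z$, the coefficients of $z^2$ must match:
$$m'+2\alpha m+2m^2-Q=0.$$
This holds for $m=M_{22}$. For $m=M_{11}=M_{22}+\alpha$, the left side equals $4\alpha M_{11}$. Setting $y=0$, we see that for $\alpha\ne0$ no positive pre-factor makes the exponential in (11) solve the PDE in $x$. The symmetry in $x,y$ asserted after [1, Thm. 1] also fails, by (13).

The repair is only a relabeling. If one calls the arrival point $x$ and orders the blocks of (7) so that it comes first, Theorem 1 becomes [1, (33), (34b), (35), (36)], read as in Remark 1.

### C. Using $\kappa$ in the Sinkhorn recursion

The recursion in [1, Sec. IV-C] alternates a forward and a backward integral transform. Since $\kappa$ need not be symmetric, these must integrate over different arguments:
$$\hat\varphi_1(y)=\int\kappa(t_0,x,t_1,y)\,\hat\varphi_0(x)\,\mathrm dx,\qquad\varphi_0(x)=\int\kappa(t_0,x,t_1,y)\,\varphi_1(y)\,\mathrm dy.$$
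By (7) and (12), one integration of (5) from $t_1$ to $t_0$ determines both transforms, including their constant factor.

## V. Concluding Remarks

The Riccati solution, the closed-loop transition matrix and the closed-loop Gramian are the coefficients of a plane wave evolved by the backward equation. Testing the forward equation against that wave gives the kernel together with its normalization. Controllability enters only when the resulting Gaussian measure is written as a density, so (15) below holds for uncontrollable pairs as well. The interpretation of the exponent as an optimal cost, which motivates the formula in [1], is not needed to prove it.

## Appendix

### A. Proof of Lemma 1

1) The Riccati equation has a unique local solution. It is symmetric, because its transpose solves the same problem. With $\hat A:=A-R\Pi$, the equation can be written in two ways:
$$-\dot\Pi=\hat A^\top\Pi+\Pi\hat A+(Q+\Pi R\Pi)=A^\top\Pi+\Pi A+(Q-\Pi R\Pi).$$
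Let $F_{s\tau}$ be the transition matrix of $\hat A$. On the interval of existence, variation of constants gives
$$\Pi_{t\tau}=\int_\tau^tF_{s\tau}^\top(Q_s+\Pi_{ts}R_s\Pi_{ts})F_{s\tau}\,\mathrm ds=\int_\tau^t\Phi_{s\tau}^\top(Q_s-\Pi_{ts}R_s\Pi_{ts})\Phi_{s\tau}\,\mathrm ds.$$
Hence $0\preceq\Pi_{t\tau}\preceq\int_\tau^t\Phi_{s\tau}^\top Q_s\Phi_{s\tau}\,\mathrm ds$, which excludes blow-up. By continuity, the first integral also gives $\Pi_{tt_0}\succ0$ if some $Q_s\succ0$. The equation for $\hat\Phi$ is linear, and $\hat\Gamma$ and $\gamma$ are integrals over $[\tau,t]$ of nonnegative quantities.

2) Suppose $\xi^\top\hat\Gamma_{tt_0}\xi=0$. The row vector $p_\tau:=\xi^\top\hat\Phi_{t\tau}$ then satisfies $p_\tau B_\tau=0$ on $[t_0,t]$. So $\dot p=-p(A-R\Pi)=-pA$, that is, $p_\tau=\xi^\top\Phi_{t\tau}$. Thus $\xi^\top\Gamma_{tt_0}\xi=0$, and $\xi=0$ by A1.

3) If $H(\tau,Y)$ and $\partial_YH$ are continuous, the solution of $\dot Y=H(\tau,Y)$, $Y(t)=Y_0$, is $C^1$ in $(\tau,t,Y_0)$ on its open domain of definition [12, Ch. V, Thm. 3.1]. Extend $A,B,Q$ continuously beyond $[t_0,t_1]$ and apply this to (5), whose right side is polynomial in the unknowns. At $\tau=t=t_0$ the solution equals $(0,I,0,0)$. ∎

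### B. Proof of Theorem 1

**Step 1: The wave solves the backward equation.** Fix $t$ and $\xi$. From (6), $\nabla S=-\Pi z+i\hat\Phi^\top\xi$ and $\nabla^2S=-\Pi$. Therefore
$$\begin{aligned}
\frac{(\partial_\tau+\mathcal G_\tau)\psi}{\psi}&=\dot S+\langle Az,\nabla S\rangle+\tfrac12\langle\nabla S,R\nabla S\rangle-\tfrac12\operatorname{trace}(R\Pi)-\tfrac12z^\top Qz\\
&=-\tfrac12z^\top\big[\dot\Pi+A^\top\Pi+\Pi A-\Pi R\Pi+Q\big]z+i\,\xi^\top\big[\dot{\hat\Phi}+\hat\Phi(A-R\Pi)\big]z\\
&\quad-\tfrac12\xi^\top\big[\dot{\hat\Gamma}+\hat\Phi R\hat\Phi^\top\big]\xi-\big[\dot\gamma+\tfrac12\operatorname{trace}(R\Pi)\big].
\end{aligned}$$
The four brackets are the four lines of (5), so this is zero.

**Step 2: Reading off the kernel.** Let $(\mu_\tau)$ be any family of signed measures with bounded total variation that satisfies (4). Choose a smooth $\chi$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$, and put $\chi_r(z):=\chi(z/r)$. By Step 1,
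$$(\partial_\tau+\mathcal G_\tau)(\psi\chi_r)=\psi\,\Big(\langle Az+R\nabla S,\nabla\chi_r\rangle+\tfrac12\langle R,\nabla^2\chi_r\rangle\Big).$$
The right side vanishes unless $r\le|z|\le2r$. It is bounded uniformly in $\tau$ and $r\ge1$, because $|\psi|\le1$, the vector $Az+R\nabla S$ is affine in $z$, and the derivatives of $\chi_r$ are $O(1/r)$.

Take $f=\psi\chi_r$ in (4) and let $r\to\infty$. Dominated convergence gives $\int\psi(t,\cdot)\,\mathrm d\mu_t=\psi(t_0,x)$, that is,
$$\int e^{i\xi^\top y}\,\mathrm d\mu_t(y)=e^{-\gamma-\frac12x^\top\Pi x}\;e^{\,i\xi^\top\hat\Phi x-\frac12\xi^\top\hat\Gamma\xi},\tag{14}$$
with subscripts $tt_0$ understood from now on. The last factor is the characteristic function of the normal law $\mathcal N(\hat\Phi x,\hat\Gamma)$. A finite measure is determined by its Fourier transform, so
$$\mu_t=e^{-\gamma-\frac12x^\top\Pi x}\,\mathcal N(\hat\Phi x,\hat\Gamma).\tag{15}$$
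By Lemma 1(2), (8) and (12), this measure has the density
$$\kappa=c(t)\exp\left(-\frac12\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}M_{tt_0}\begin{pmatrix}x\\y\end{pmatrix}\right).\tag{16}$$

Now apply the two facts of Sec. II. The measures (2) have mass at most one and satisfy (4), so (16) is their density. It is $C^{1,2}$ by Lemma 1(3), so it solves (3). Every solution of (3) satisfies (4), and therefore equals (16). The assertion $M_{tt_0}\succ0$ follows from (8) and Lemma 1.

**Step 3: Rewriting the pre-factor.** It remains to show that $c=a\,e^{-\Theta}$. At $x=y=0$ we have $\kappa=c$ and $\nabla_y^2\kappa=-cM_{22}$, so the PDE in (3) reads $c'=-\theta c$. Hence $c\,e^{\Theta}$ is a positive constant $a_0$. By (12), for $j=1,2$,
$$(2\pi)^{-n/2}(\det M_{jj})^{1/2}e^{\Theta}=a_0\,e^{\gamma}\,\big(\det M_{jj}\,\det\hat\Gamma\big)^{1/2}.$$
For $j=2$, the product of determinants on the right is $1$. For $j=1$, since $M_{11}=(\hat\Phi^\top+\Pi\hat\Phi^{-1}\hat\Gamma)\hat\Gamma^{-1}\hat\Phi$, it is $\det(\hat\Phi^\top+\Pi\hat\Phi^{-1}\hat\Gamma)\det\hat\Phi$. In both cases, Lemma 1(3) shows that the right side tends to $a_0$ as $t\downarrow t_0$. So the limit (10) exists, $a=a_0$, and (16) is (11). ∎

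### C. Proof of Corollary 2

System (5) decouples, so take $n=1$, for which $R=2$. As functions of $T=t-\tau$, the unknowns start from $(0,1,0,0)$ and satisfy
$$\Pi'=2\alpha\Pi-2\Pi^2+Q,\qquad\hat\Phi'=(\alpha-2\Pi)\hat\Phi,\qquad\hat\Gamma'=2\hat\Phi^2,\qquad\gamma'=\Pi.$$
Put $D:=\omega\cosh\omega T-\alpha\sinh\omega T>0$. Using $(\sinh(\omega T)/D)'=\omega^2/D^2$ and $\omega^2=\alpha^2+2Q$, one checks that the solution is
$$\Pi=\frac{Q\sinh\omega T}{D},\qquad\hat\Phi=\frac\omega D,\qquad\hat\Gamma=\frac{2\sinh\omega T}{D},\qquad e^{-2\gamma}=\frac{\omega e^{-\alpha T}}{D}.$$
Then (7) gives the diagonal blocks displayed in Sec. IV-B and $M_{12}=-\omega/(2\sinh\omega T)$, while (12) gives $c^2=\omega e^{-\alpha T}/(4\pi\sinh\omega T)$. Substituting in (16) yields (13). ∎
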